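# Asymmetric conformal prediction with distribution-free oracle inequalities for local coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction (CP) offers no useful guarantee on coverage conditionally on the input, and without assumptions this local coverage cannot even be estimated. Prediction bands are therefore tuned with proxies. We show that local coverage can nevertheless be optimized, provided it is measured separately in the two tails. From $K$ candidate bands and $3n$ held-out observations, we build a band with marginal coverage $1-\alpha$. Its mean absolute gap to the target local coverage is at most twice that of the best candidate, plus $O(\sqrt{\alpha\ln K/n})$. No smoothness, density bound or noise model is needed, and both the factor 2 and the remainder are optimal. The method extends to dependent data, and a guarantee of this kind holds for an infinite class exactly when its pseudo-dimension is finite. No such guarantee exists for the usual two-sided gap of asymmetric bands, or for the squared gap. None can be obtained from a criterion that scores candidates one at a time, such as HSIC or the pinball loss.

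## 1. Introduction

Split CP turns any predictive model into intervals with finite-sample marginal coverage. Users generally want more: the band should have the right coverage at each input, and on each side when the noise is skewed or the model is biased. No informative band can promise this for all distributions (Vovk, 2012; Lei & Wasserman, 2014; Barber et al., 2021). In practice, one fits many bands and tries to keep the most adaptive.

Allain et al. (2026) give a recent example. Their kernel sum-of-squares (kSoS) bands depend on lengthscales and on a penalty that moves them from asymmetric to symmetric. They observe that the two-sided coverage gap can hide errors in the tails, and propose a tail-wise gap, $\mathrm{ACG}^c$. This gap can only be computed in simulations. They therefore tune a proxy, the Hilbert–Schmidt independence criterion (HSIC) between widths and residuals.

This leaves a basic question. For an arbitrary distribution, can one do nearly as well as an oracle who knows the true local coverage of every candidate? We show that the answer is no for the two-sided gap and yes for the tail-wise gap. The reason is monotonicity: we do not know the local coverage of two upper endpoints, but at every input we know which one covers more.

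**Contributions.** Section 2 recalls the setting and earlier work. In Section 3, we aggregate candidates by weighted medians and prove our main result, an oracle inequality for the true $\mathrm{ACG}^c$ with constant 2 (Theorem 3.3). We then characterize the infinite classes for which this is possible. Turning to hyperparameter tuning, we show that pairwise comparisons select a single band with constant 3, whereas every criterion that scores bands individually fails. Finally, we prove that both constants are optimal and determine which measures of local coverage admit an oracle inequality. Proofs are in Appendix A.

## 2. Conformal prediction and local coverage

**Split conformal prediction.** Unless stated otherwise, observations are i.i.d. copies of $(X,Y)\sim P$, with $X$ in an arbitrary measurable space and $Y\in\mathbb R$. We fix $\alpha\le 1/4$ and write
$$\beta=\alpha/2,\qquad \tau=1-\beta .$$
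Let $\mathcal P$ be the set of laws under which $Y$ has a continuous conditional distribution function given $X$. Continuity only serves to exclude ties during calibration.

A band is $C(x)=[l(x),u(x)]$, taken to be empty if $l(x)>u(x)$. To calibrate $u$ on $n$ fresh observations, one adds to it the $\lceil\tau(n+1)\rceil$-th smallest of the scores $Y_i-u(X_i)$. Treating $l$ likewise gives marginal coverage at least $\tau$ on each side (Linusson et al., 2014; Romano et al., 2019).

**Measuring local coverage.** The two-sided absolute coverage gap is
$$\mathrm{ACG}(C)=\mathbb E\,\big|\mathbb P(Y\in C(X)\mid X)-(1-\alpha)\big| .$$
Following Allain et al. (2026), we also set
$$\mathrm{ACG}^{\rm low}(l)=\mathbb E\,|\mathbb P(Y\ge l(X)\mid X)-\tau|,\qquad \mathrm{ACG}^{\rm up}(u)=\mathbb E\,|\mathbb P(Y\le u(X)\mid X)-\tau|,$$
and we combine them as $\mathrm{ACG}^c=\mathrm{ACG}^{\rm low}+\mathrm{ACG}^{\rm up}$.

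For a random band, these quantities are computed conditionally on the data and on all internal randomization. Flipping a coin between $\mathbb R$ and $\emptyset$ therefore gains nothing. We always have $\mathrm{ACG}\le\mathrm{ACG}^c$. Moreover, simultaneously for all measurable $\omega$ with $\mathbb P(X\in\omega)\ge\delta$,
$$\mathbb P(Y\in C(X)\mid X\in\omega)\ \ge\ 1-\alpha-\mathrm{ACG}^c(C)/\delta. \tag{1}$$

**Tuning for adaptivity.** Common proxies include the pinball loss, worst-slab coverage (Cauchois et al., 2021), dependence measures (Feldman et al., 2021; Allain et al., 2026) and classifier-based diagnostics (Braun et al., 2025). Zhou et al. (2026) and Min et al. (2026) propose selection rules aimed at conditional coverage. Another line of work guarantees coverage against a prescribed family of groups or test functions (Jung et al., 2023; Deng et al., 2023; Gibbs et al., 2025). To our knowledge, none of these works gives a distribution-free oracle inequality for the true gap.

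**Selection and aggregation.** Conformal sets have been selected or merged to reduce their size (Yang & Kuchibhotla, 2025; Gasparin & Ramdas, 2024). Our tools come from elsewhere.

- Pairwise sign tests underlie minimum distance estimation (Yatracos, 1985; Devroye & Lugosi, 2001) and its versions for mean regression (Hengartner & Wegkamp, 2001; Baraud & Maillard, 2026).
- The constants 2, 3 and $3-2/K$ have counterparts in density estimation (Bousquet et al., 2019; Aamand et al., 2025). There the candidate densities are known, whereas here the coverage function of every candidate is unknown.
- Querying a weighted median and reweighting its two sides is probabilistic bisection (Horstein, 1963). We analyze it with the multiplicative update of Cesa-Bianchi et al. (2007).

## 3. Median aggregation for asymmetric prediction bands

Let $C_k=[l_k,u_k]$, $k\in[K]$, be bands fitted on a separate pre-training set, which we treat as fixed. We describe the upper tail. The lower tail is handled by changing the signs of $Y$ and of the endpoints. Our starting point bounds an absolute gap by a signed one.

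**Lemma 3.1 (Comparison).** *Let $G$ be nondecreasing, $g,u\in\mathbb R$ and $s\in[-1,1]$, with $s=\operatorname{sign}(g-u)$ whenever $g\ne u$. Then*
$$|G(g)-\tau|\ \le\ s\,(G(g)-\tau)+2\,|G(u)-\tau| .$$

When $G$ is the conditional distribution function of $Y$, the signed term is the conditional mean of the observable quantity $s\,(\mathbf 1\{Y\le g\}-\tau)$. The next algorithm makes this term small against all candidates at once.

**Algorithm 1.** Fix $\eta\in(0,1/4]$ and set $w_{1,k}=1/K$. For $t=1,2,\dots$:

1. At an input $x$, sort the candidates by $u_k(x)$, breaking ties by index. Let $j$ be the first at which the cumulative weight reaches $1/2$. Set $g_t(x)=u_j(x)$.
2. Let $W_-$ and $W_+$ be the total weights before and after $j$. Set $s_{t,k}(x)=1$ before $j$, $s_{t,k}(x)=-1$ after $j$, and $s_{t,j}(x)=(W_+-W_-)/w_{t,j}$.
3. Observe $(X_t,Y_t)$, let $\xi_t=\mathbf 1\{Y_t\le g_t(X_t)\}-\tau$, and update
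$$w_{t+1,k}=w_{t,k}\big(1+\eta\,\xi_t\,s_{t,k}(X_t)\big).$$

Each round costs $O(K\log K)$ operations.

**Dependent data.** Our first guarantee needs neither independence nor stationarity. Let $(X_t,Y_t)$ be adapted to a filtration $(\mathcal F_t)$, and allow the candidates $u_{t,k}$ to be refitted on the past at every round. For an endpoint $v$ determined by the past, define
$$e_t(v)=\mathbb E\Big[\,\big|\mathbb P(Y_t\le v(X_t)\mid\mathcal F_{t-1},X_t)-\tau\big|\ \Big|\ \mathcal F_{t-1}\Big].$$
For i.i.d. data and their natural filtration, $e_t(v)=\mathrm{ACG}^{\rm up}(v)$. If $X_t$ is included in $\mathcal F_{t-1}$, then $e_t(v)$ is the gap at the realized input.

**Theorem 3.2 (Sequential oracle inequality).** *For any adapted sequence, with probability at least $1-\delta$, for all $n$ and $k$,*
$$(1-2\eta)\sum_{t=1}^n e_t(g_t)\ \le\ 2\sum_{t=1}^n e_t(u_{t,k})+\eta\alpha n+\frac{\ln(K^2/\delta)}{\eta}.$$

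The absolute value is inside the sum. Over-coverage at one time cannot offset under-coverage at another, as it can in long-run coverage guarantees (Gibbs & Candès, 2021).

**Calibration.** Calibrating an endpoint can double its gap. We avoid this loss by adding three endpoints to the pool. Take independent samples $\mathcal D^{(1)},\mathcal D^{(2)},\mathcal D^{(3)}$ of size $n$.

1. Calibrate $u_1$ on $\mathcal D^{(1)}$ and call the result $u_0$. The pool consists of $u_0,\dots,u_K$, their pointwise minimum (indexed first) and their pointwise maximum (indexed last).
2. Run Algorithm 1 with this pool on $\mathcal D^{(2)}$, using $\eta=\sqrt{\ln(K+4)/(n\beta)}$.
3. Draw $T,T_1,\dots,T_n$ independently and uniformly from $[n]$. Let $\widehat q$ be the $\lceil\tau(n+1)\rceil$-th smallest of the scores $Y_i-g_{T_i}(X_i)$ on $\mathcal D^{(3)}$. Return $\widehat u=g_T+\widehat q$.

Construct $\widehat l$ in the same way and set $\widehat C=[\widehat l,\widehat u]$.

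**Theorem 3.3 (Oracle inequality for local coverage).** *Let $n\alpha\ge32\ln(K+4)$. For every $P$, the band $\widehat C$ has marginal coverage at least $1-\alpha/2$ on each side. For every $P\in\mathcal P$,*
$$\mathbb E\,\mathrm{ACG}^c(\widehat C)\ \le\ 2\Big(\min_k\mathrm{ACG}^{\rm low}(l_k)+\min_k\mathrm{ACG}^{\rm up}(u_k)\Big)+100\sqrt{\frac{\alpha\ln(K+4)}{n}} .$$

This is consistent with the impossibility results, because the guarantee is relative. If some candidate has good local coverage in both tails, then so does $\widehat C$, including on all the sets in (1). We never find out whether such a candidate exists.

For penalized kSoS, the pool can be the whole grid of lengthscales and penalties. The result then competes with the best amount of symmetry, without testing whether the noise is symmetric.

**Symmetric bands.** The one-tail proof holds for any $\beta\in(0,1)$. Applied to $|Y-\widehat m(X)|$ with $\beta=\alpha$, it gives the same oracle inequality for the two-sided $\mathrm{ACG}$ of symmetric bands around a fixed predictor $\widehat m$. It applies equally to input-dependent thresholds for any fixed score with continuous conditional laws.

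### 3.1. Infinite classes

The pseudo-dimension of a class $\mathcal U$ of endpoints is the VC dimension of the sets $\{(x,y):y\le u(x)\}$, $u\in\mathcal U$. We make the usual measurability assumptions.

**Theorem 3.4 (Learnable classes).** *Let $\mathcal U$ have pseudo-dimension $V\in[1,\infty]$. There is a universal constant $c$ for which the following statements hold.*

*(a) If $n\ge V$ and $n\alpha\ge cV\ln(en/V)$, there is a procedure using $3n$ observations, with marginal coverage at least $\tau$, such that for all $P\in\mathcal P$,*
$$\mathbb E\,\mathrm{ACG}^{\rm up}(\widehat u)\le2\inf_{u\in\mathcal U}\mathrm{ACG}^{\rm up}(u)+c\sqrt{\frac{\alpha V\ln(en/V)}{n}} .$$

*(b) For every procedure using $n$ observations, there is $P\in\mathcal P$ under which some $u\in\mathcal U$ has zero gap and*
$$\mathbb E\,\mathrm{ACG}^{\rm up}(\widehat u)\ge\tfrac1{12}\min\big(\alpha,\sqrt{\alpha V/n}\big).$$
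*The same bound holds for $\mathrm{ACG}^c$ and a suitable family of $K\ge2$ bands, with $V=\lfloor\log_2K\rfloor$.*

The remainder in Theorem 3.3 is thus optimal in $n$, $K$ and $\alpha$. An oracle inequality with vanishing remainder exists for $\mathcal U$ if and only if $V<\infty$.

**Application to kernel sum-of-squares.** With a rank-$R$ kernel approximation, kSoS endpoints have the form $\widehat m+\Phi^\top A\Phi+q$. They lie in an affine space of dimension at most $R(R+1)/2+1$. Part (a) therefore competes with all of them at rate $R\sqrt{\alpha\ln n/n}$.

For the full Matérn 5/2 kernel on $[0,1]^d$, kSoS functions of bounded nuclear norm lie in a Sobolev ball of order $s=(5+d)/2$ (Rudi et al., 2025, Lemma 9). This ball has sup-norm entropy $O(\varepsilon^{-d/s})$ (Birman & Solomyak, 1967). If the conditional densities are bounded above, the gap is Lipschitz in the sup norm. Theorem 3.3 applied to a net then gives a remainder $O(n^{-s/(2s+d)})$.

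### 3.2. Hyperparameter tuning

Sometimes one wants a single hyperparameter value. Let $\widehat D(k,j)$ be the average, over $n$ held-out observations, of
$$(\mathbf 1\{Y\le u_k\}-\tau)\operatorname{sign}(u_k-u_j)+(\mathbf 1\{Y\ge l_k\}-\tau)\operatorname{sign}(l_j-l_k),$$
where all endpoints are evaluated at $X$. This statistic is large when $C_k$ over-covers where it extends beyond $C_j$, or under-covers where it falls short of $C_j$.

**Proposition 3.5 (Selection).** *Let $\widehat k$ minimize $\max_j\widehat D(k,j)$. For every $P$, with probability at least $1-\delta$,*
$$\mathrm{ACG}^c(C_{\widehat k})\le3\min_k\mathrm{ACG}^c(C_k)+6\sqrt{\ln(2K^2/\delta)/n}.$$

This rule examines the candidates jointly, and that is necessary. Call a *criterion* any measurable real function $\Psi(\mathcal D,C)$ of a held-out sample and of one band. It may be randomized and may evaluate the band anywhere. Held-out versions of HSIC, mutual information, the pinball loss and worst-set coverage are all criteria. So is any separate estimate of each band's gap.

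**Theorem 3.6 (Failure of all criteria).** *For every criterion $\Psi$, every $n$ and every $\varepsilon>0$, there are $P\in\mathcal P$ on $[0,1]\times\mathbb R$ and two bands with*
$$\mathrm{ACG}^c(C)\le\varepsilon,\qquad\mathrm{ACG}^c(C')\ge\alpha/4,$$
*such that maximizing $\Psi$, with ties broken at random, selects $C'$ with probability at least $1/4$.*

Any band with exact marginal coverage in both tails has $\mathrm{ACG}^c\le2\alpha$. In the worst case, a criterion therefore improves on marginal calibration by at most a constant factor, whatever the sample size.

### 3.3. Optimality

Take inputs in $[0,1]$ and fix $K\ge2$. We say that a sequence of procedures has *constant $\kappa$* for a loss $L$ if there is a sequence $r_n\to0$ such that
$$\mathbb E\,L(\widehat C)\le\kappa\min_kL(C_k)+r_n$$
for all $P\in\mathcal P$ and all candidates. The procedures may return any band.

**Theorem 3.7 (Optimal constants).** *For $\mathrm{ACG}^c$, every constant satisfies $\kappa\ge2$. If the procedures return one of the candidates, then $\kappa\ge3-2/K$. Both bounds hold even when all candidates have equal lower endpoints and the best one has exact marginal coverage.*

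The choice of metric matters as well. Let $\Phi:[0,1]\to[0,\infty)$ be convex and vanish only at $\tau$. Define $L_\Phi$ like $\mathrm{ACG}^c$, with $\Phi(p)$ in place of $|p-\tau|$.

**Theorem 3.8 (Choice of the metric).**

*(a) For every $n$ and every procedure, there is $P\in\mathcal P$ under which one of the bands $[0,1-\alpha]$ and $[\alpha,1]$ has $\mathrm{ACG}=0$, while $\mathbb E\,\mathrm{ACG}(\widehat C)\ge\alpha/4$.*

*(b) A finite constant is attainable for $L_\Phi$ if and only if $\Phi(p)/|p-\tau|$ is bounded away from zero. In that case $L_\Phi$ and $\mathrm{ACG}^c$ agree up to constant factors.*

By (a), the two-sided gap, which can be optimized over symmetric bands, can no longer be optimized once asymmetry is allowed. By (b), the mean squared gap cannot be optimized even tail by tail.

## 4. Conclusion

Local coverage can be optimized without distributional assumptions, although it cannot be certified. Among convex tail-wise losses, this holds essentially only for the absolute gap of Allain et al. (2026). The optimal constant is 2 for aggregation and tends to 3 for selection.

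Several limitations remain. The results do not control the width of the band. Theorem 3.3 is a bound in expectation, which includes the draw of $T$. For infinite classes, the upper and lower bounds differ by the square root of a logarithm, and the procedure is not polynomial in $V$. We report no experiments, and the numerical constants have not been optimized.

## A. Proofs

Sections A.1–A.3 prove the bounds for finite families, and Section A.4 treats infinite classes. Sections A.5–A.6 prove the impossibility results.

### A.1. Comparison and selection

*Proof of Lemma 3.1.* If $s(G(g)-\tau)=|G(g)-\tau|$, there is nothing to prove. Otherwise one of three cases holds:

- $u=g$;
- $u<g$ and $G(g)<\tau$;
- $u>g$ and $G(g)>\tau$.

In each case, monotonicity gives $|G(u)-\tau|\ge|G(g)-\tau|$. The claim follows because $s(G(g)-\tau)\ge-|G(g)-\tau|$. ∎

*Proof of Proposition 3.5.* Let $D(k,j)=\mathbb E\widehat D(k,j)$. Conditioning on $X$ and applying Lemma 3.1 in both tails gives
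$$\mathrm{ACG}^c(C_k)-2\,\mathrm{ACG}^c(C_j)\le D(k,j)\le\mathrm{ACG}^c(C_k).$$
The summands of $\widehat D$ lie in $[-2,2]$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\max_{k,j}|\widehat D(k,j)-D(k,j)|\le\varepsilon:=\sqrt{8\ln(2K^2/\delta)/n}.$$
If $k^\star$ is a best candidate, then on this event
$$D(\widehat k,k^\star)\le\max_j\widehat D(\widehat k,j)+\varepsilon\le\max_j\widehat D(k^\star,j)+\varepsilon\le\mathrm{ACG}^c(C_{k^\star})+2\varepsilon .$$
Combining this with the lower bound on $D(\widehat k,k^\star)$ finishes the proof. ∎

### A.2. Sequential oracle inequality

*Proof of Theorem 3.2.* The definition of the median gives $W_+\le W_-+w_{t,j}$ and $W_-\le W_++w_{t,j}$. Hence $|s_{t,j}|\le1$. By construction,
$$\sum_kw_{t,k}\,s_{t,k}(x)=0\quad\text{for every }x .$$
The weights therefore remain positive and sum to one.

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and let $a_{t,k}=\mathbb E_t[\xi_t\,s_{t,k}(X_t)]$. Lemma 3.1, applied conditionally on $\mathcal F_{t-1}$ and $X_t$, gives
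$$a_{t,k}\ge e_t(g_t)-2e_t(u_{t,k}). \tag{2}$$
If the conditional coverage of $g_t$ is $p$, the conditional second moment of $\xi_t$ is
$$p\beta^2+(1-p)\tau^2=\tau\beta+(\tau-p)(\tau-\beta).$$
Thus $\mathbb E_t\xi_t^2\le\beta+e_t(g_t)$. Set
$$z_{t,k}=\eta a_{t,k}-2\eta^2\big(\beta+e_t(g_t)\big),\qquad Z_{n,k}=\sum_{t\le n}z_{t,k}.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E_t\big[w_{t,k}/w_{t+1,k}\big]\le1-z_{t,k}\le e^{-z_{t,k}} .$$
Hence $M_{n,k}=e^{Z_{n,k}}/(Kw_{n+1,k})$ is a nonnegative supermartingale with $M_{0,k}=1$. Because $w_{n+1,k}\le1$,
$$e^{Z_{n,k}}\le KM_{n,k},\qquad\mathbb E\,e^{Z_{n,k}}\le K. \tag{3}$$
By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Z_{n,k}\le\ln(K^2/\delta)$ for all $n$ and $k$. On the other hand, (2) gives
$$(1-2\eta)\sum_{t\le n}e_t(g_t)\le2\sum_{t\le n}e_t(u_{t,k})+2\eta\beta n+Z_{n,k}/\eta . \tag{4}$$
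Since $2\beta=\alpha$, this proves the theorem. ∎

### A.3. Calibrated bands

*Proof of Theorem 3.3.* Given the first two samples, the calibration scores and the test score $Y-g_T(X)$ are i.i.d. Marginal coverage follows from the usual rank argument.

For the gap, set $\Lambda=\ln(K+4)$ and $r=\sqrt{\beta\Lambda/n}$. Then
$$\eta\le1/4,\qquad r=\eta\beta=\Lambda/(\eta n).$$
For continuous scores, the coverage given the calibration sample has law $\mathrm{Beta}(j,n+1-j)$, where $j=\lceil\tau(n+1)\rceil\le n$. Its mean lies in $[\tau,\tau+1/n]$ and its variance is at most $\beta/n$. Its mean absolute distance to $\tau$ is therefore at most
$$\sqrt{\beta/n}+1/n=r\big(\Lambda^{-1/2}+\eta/\Lambda\big)\le r. \tag{5}$$

**Gap before calibration.** Let $\bar e=n^{-1}\sum_t\mathrm{ACG}^{\rm up}(g_t)$. The pool has $K+3$ elements. Conditionally on $\mathcal D^{(1)}$, (3) and Jensen's inequality give
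$$\mathbb E(Z_{n,k})_+\le\ln\big(1+\mathbb Ee^{Z_{n,k}}\big)\le\Lambda .$$
By (4), every element $v$ of the pool chosen on the basis of $\mathcal D^{(1)}$ satisfies
$$(1-2\eta)\,\mathbb E\bar e\le2\,\mathbb E\,\mathrm{ACG}^{\rm up}(v)+3r. \tag{6}$$
Since $|p-\tau|\le\beta+(1-p)$ and $u_0$ is calibrated, $\mathbb E\,\mathrm{ACG}^{\rm up}(u_0)\le2\beta$. Taking $v=u_0$ gives $\mathbb E\bar e\le9.5\beta$. Substituting this back into (6) yields
$$\mathbb E\bar e\le2\,\mathbb E\,\mathrm{ACG}^{\rm up}(v)+22r. \tag{7}$$

**Marginal error.** Let $b_t=\mathbb E_t\xi_t$ and $\bar b=n^{-1}\sum_tb_t$. Let $b_0$ be the coverage of $u_0$ given $\mathcal D^{(1)}$, minus $\tau$.

The pointwise minimum comes first at every $x$. It is the median exactly when its weight $w$ is at least $1/2$, a condition that does not involve $x$. In that case its sign is the constant $(1-w)/w\in(0,1]$, and $b_t\le b_0$. Otherwise its sign is $1$. In both cases,
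$$b_t\le a_{t,\rm first}+(b_0)_+ .$$
The pointwise maximum is the median exactly when its weight exceeds $1/2$. Its sign is then a constant in $(-1,0)$, and $b_t\ge b_0$. Otherwise its sign is $-1$. Hence
$$-b_t\le a_{t,\rm last}+(b_0)_- .$$
For either of these two indices, the definition of $Z_{n,k}$ gives
$$\mathbb E\Big(\frac1n\sum_ta_{t,k}\Big)_+\le\frac{\Lambda}{\eta n}+2\eta(\beta+\mathbb E\bar e)\le22r .$$
By (5), $\mathbb E|b_0|\le r$. It follows that $\mathbb E|\bar b|\le45r$.

**Effect of calibration.** Let $H$ be the distribution function of $Y-g_T(X)$ given the first two samples. It is continuous, and $H(0)=\tau+\bar b$. Adding $\widehat q$ moves the conditional coverage in the same direction for all $x$ and $T$. Averaging over $T$, we obtain
$$\mathbb E_T\,\mathrm{ACG}^{\rm up}(\widehat u)\le\bar e+|H(\widehat q)-H(0)|\le\bar e+|\bar b|+|H(\widehat q)-\tau| .$$
With (5) and (7), this gives
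$$\mathbb E\,\mathrm{ACG}^{\rm up}(\widehat u)\le2\,\mathbb E\,\mathrm{ACG}^{\rm up}(v)+68r. \tag{8}$$
Take $v$ to be the best candidate and add the two tails. The constant is $136/\sqrt2<100$. ∎

### A.4. Infinite classes

*Proof of Theorem 3.4(a).* Choose one member of $\mathcal U$ for each pattern $(\mathbf 1\{Y_i\le u(X_i)\})_i$ realized on $\mathcal D^{(1)}$. By Sauer's lemma there are at most $K=\lfloor(en/V)^V\rfloor$ patterns. Repeat members if necessary to obtain exactly $K$ candidates, and run the calibrated procedure. For $u_0$, calibrate a fixed member of $\mathcal U$. The proof of (8) is unchanged.

Fix $u\in\mathcal U$ and let $v$ be the candidate with the same pattern. Monotonicity gives
$$\mathrm{ACG}^{\rm up}(v)\le\mathrm{ACG}^{\rm up}(u)+\Delta,\qquad \Delta=P\big(\mathbf 1\{Y\le u(X)\}\ne\mathbf 1\{Y\le v(X)\}\big).$$
Here $\Delta$ is the error of a consistent hypothesis from a class of VC dimension $V$. For such a hypothesis and $\varepsilon\ge8/n$, Blumer et al. (1989) show that
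$$\mathbb P(\Delta>\varepsilon)\le2(2en/V)^V2^{-n\varepsilon/2}.$$
Integration gives $\mathbb E\Delta=O(V\ln(en/V)/n)$. Under the condition on $n$, this is absorbed by the stated remainder, and (8) concludes the proof. ∎

*Proof of Theorem 3.4(b).* Suppose first that $V<\infty$. Take a shattered set $(x_i,y_i)_{i\le V}$, whose inputs are necessarily distinct. For each $\sigma\in\{0,1\}^V$, choose $u_\sigma\in\mathcal U$ with $u_\sigma(x_i)\ge y_i$ exactly when $\sigma_i=1$.

There are finitely many such functions. For each $i$, we can therefore choose bounded intervals $I_1<I_2<I_3<I_4$ with the following property. The value $u_\sigma(x_i)$ lies between $I_2$ and $I_3$ when $\sigma_i=0$, and between $I_3$ and $I_4$ when $\sigma_i=1$.

Let $\varepsilon=\min(\beta,\frac12\sqrt{\beta V/n})$. Under $P_\sigma$, the input is uniform on the $x_i$. Given $X=x_i$, the response has a law $G_{\sigma_i}$ that is uniform within each interval, with masses

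| | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|
| $G_0$ | $\beta$ | $\tau-\beta$ | $\varepsilon$ | $\beta-\varepsilon$ |
| $G_1$ | $\beta$ | $\tau-\beta-\varepsilon$ | $\varepsilon$ | $\beta$ |

Then $u_\sigma$ has zero gap under $P_\sigma$. Moreover, the distribution functions satisfy
$$|G_0(y)-\tau|+|G_1(y)-\tau|\ge\varepsilon\quad\text{for every }y. \tag{9}$$
Indeed, $G_1\le\tau-\varepsilon$ up to the end of $I_2$, and $G_0\ge\tau+\varepsilon$ from the start of $I_4$. In between, $G_0-G_1=\varepsilon$.

We have $\mathrm{KL}(G_0\|G_1)\le\chi^2(G_0\|G_1)\le2\varepsilon^2/\beta$. If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the sample laws is thus at most $2n\varepsilon^2/(V\beta)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now average over $\sigma$, pairing neighbours in each coordinate. By (9), the average risk is at least $(\varepsilon/2)(1-1/2)=\varepsilon/4$. This is at least the stated bound. If $V=\infty$, apply the argument to a sufficiently large shattered set.

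For the last assertion, take $u_\sigma(x_i)=\sigma_i$ and a common lower endpoint between $I_1$ and $I_2$. Its gap is zero under every $P_\sigma$. ∎

### A.5. Optimal constants and choice of the metric

**Hiding the conditional law.** As in classical impossibility proofs, we let the conditional law vary on a scale too fine to be sampled. For each $x\in[0,1]$, choose a partition $\mathcal A_x$ of $[0,1]$ into at most three intervals. We take $x\mapsto\mathcal A_x$ to be a step function with rational breakpoints. Define the random measure
$$\Gamma_x=\sum_{A\in\mathcal A_x}|A|\,\delta_{V_A},$$
where the $V_A$ are independent and uniform on $A$.

To obtain a continuous version, cut each $A$ into $J$ equal pieces and replace $\delta_{V_A}$ by the uniform law on the piece containing $V_A$. For any given interval, this changes its mass with probability at most $6/J$. Both versions give mass exactly $|A|$ to $A$, and both have the uniform law as their mean.

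Let $X$ be uniform on $[0,1]$, divided into $M$ equal cells compatible with the breakpoints. In each cell, use an independent copy of the continuous measure as the conditional law of $Y$. This defines a random $P\in\mathcal P$.

Except with probability at most $(n+1)^2/M$, the sample inputs and a test input lie in distinct cells. The sample responses are then i.i.d. uniform and independent of the measure in the test cell. Write $\mathbb E_0$ for expectation when the sample is uniform on $[0,1]^2$. For any bounded function $\phi$ and any data-dependent interval $\widehat I(x)$, we obtain, as $M,J\to\infty$,
$$\mathbb E\int_0^1\phi\big(P(Y\in\widehat I(x)\mid X=x)\big)\,dx\ \longrightarrow\ \mathbb E_0\int_0^1\mathbb E_\Gamma\,\phi\big(\Gamma_x(\widehat I(x))\big)\,dx . \tag{10}$$
The law $\mathbb E_0$ does not depend on the partitions.

This construction also shows that the gap cannot be estimated. With the one-interval partition, the endpoint $u\equiv\tau$ has gap close to $2\tau\beta$. Under the indistinguishable uniform law, its gap is zero.

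*Proof of Theorem 3.7.* Fix $\varepsilon<\beta$ and let $C_k=[\beta,u_k]$ with $u_k=\tau+\varepsilon h_k$. The $h_k$ are step functions with mean zero and values in $\{-1,0,1\}$.

Under hypothesis $k$, take $\mathcal A_x=\{[0,\beta],(\beta,a],(a,1]\}$ with $a=u_k(x)$. The band $C_k$ then has exact marginal coverage, and $\mathrm{ACG}^c(C_k)=\varepsilon\|h_k\|_1$. Clipping $\widehat u$ to $[\beta,1]$ can only reduce its gap, so we assume that it lies in this range.

For $y\in[\beta,1]$, the mass $\Gamma_x([0,y])$ equals $a$, with the following exceptions:
$$\begin{cases}\text{if }y\ge a,&\text{it equals }1\text{ with probability }(y-a)/(1-a),\\[2pt] \text{if }y\le a,&\text{it equals }\beta\text{ with probability }(a-y)/(a-\beta).\end{cases} \tag{11}$$
Since $|a-\tau|\le\varepsilon$ and $\tau-\beta\ge\beta$, it follows that
$$\mathbb E_\Gamma|\Gamma_x([0,y])-\tau|\ge|a-\tau|+\theta\,|y-a|,\qquad\theta=\frac{\beta-\varepsilon}{\beta+\varepsilon}.$$
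Average the assumed oracle inequality over the random $P$ and apply (10). For every $k$,
$$\varepsilon\|h_k\|_1+\theta\,\mathbb E_0\|\widehat u-u_k\|_1\le\kappa\,\varepsilon\|h_k\|_1+r_n. \tag{12}$$

For the first bound, take $|h_1|=1$ and $h_2=-h_1$, repeating a candidate if $K>2$. Averaging (12) over $k=1,2$ and using the triangle inequality gives $(1+\theta)\varepsilon\le\kappa\varepsilon+r_n$.

For the second bound, give the $h_k$ disjoint supports of length $1/K$. Distinct candidates are then at distance $2\varepsilon/K$. Since $\widehat u$ is a candidate, averaging (12) over all $k$ gives
$$\big(1+2\theta(1-1/K)\big)\,\varepsilon/K\le\kappa\,\varepsilon/K+r_n .$$
In both cases, let $n\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.8(a).* Let $A_1=[0,1-\alpha]$ and $A_2=[\alpha,1]$. Under hypothesis $k$, partition $[0,1]$ into $A_k$ and its complement. Then $\mathrm{ACG}(A_k)=0$.

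For an interval $I\subset[0,1]$, set $p=|A_k\setminus I|/(1-\alpha)$ and $q=|I\setminus A_k|/\alpha$. Considering which of the two atoms lie in $I$ gives
$$\mathbb E_\Gamma|\Gamma_x(I)-(1-\alpha)|=\alpha(1-p)q+(1-2\alpha)pq+(1-\alpha)p(1-q).$$
This equals $\alpha q+(1-\alpha)p-2\alpha pq$. Because $\alpha\le1/4$, it is at least $\alpha q+(1-3\alpha)p\ge|I\triangle A_k|/3$.

Now $|I\triangle A_1|+|I\triangle A_2|\ge|A_1\triangle A_2|=2\alpha$. By (10), the risk averaged over the two hypotheses has a limit of at least $\alpha/3$. For large $M$ and $J$, some realization of $P$ therefore has risk at least $\alpha/4$. ∎

*Proof of Theorem 3.8(b).* Convexity gives $\Phi(p)\le\max(\Phi(0)/\tau,\Phi(1)/\beta)\,|p-\tau|$. If $\Phi(p)/|p-\tau|$ is also bounded away from zero, Theorem 3.3 provides a finite constant.

Otherwise, convexity implies that $\Phi(\tau+\sigma\varepsilon)=o(\varepsilon)$ for some sign $\sigma$. Use the construction of Theorem 3.7 with the constant endpoints $u_1=\tau$ and $u_2=\tau+\sigma\varepsilon$. Clipping is again harmless, since $\Phi$ is monotone on each side of $\tau$. By (11),
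$$\mathbb E_\Gamma\Phi(\Gamma_x([0,y]))\ge c_0|y-a|,\qquad c_0=\min(\Phi(\beta),\Phi(1))>0 .$$
Averaging over the two hypotheses gives $c_0\varepsilon/2\le\kappa\,\Phi(\tau+\sigma\varepsilon)+r_n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives a contradiction. ∎

### A.6. Failure of all criteria

*Proof of Theorem 3.6.* We construct three bands, each of which should be preferred to the next in a cycle. A criterion ranks bands linearly, so it must get one of these comparisons wrong.

**Three values.** Let $N$ and $W$ be independent and uniform on $\{1,\dots,J\}$ and $\{1,\dots,J2^J\}$, respectively. Set
$$v_i=W+(i-1)2^N,\qquad i=1,2,3,$$
and let $\mu_{ab}$ be the law of $(v_a,v_b)$. Shifting $W$ by $2^N$ gives $\|\mu_{12}-\mu_{23}\|_1\le2/J$. Shifting $N$ by one gives $\|\mu_{12}-\mu_{13}\|_1\le2/J$. A pair of values thus reveals almost nothing about its position in the triple.

**The cycle.** Draw an independent fair sign $O$. Let $(F_0,F_1,F_2)$ be a uniformly random rotation of $(v_1,v_2,v_3)$ if $O=+$, and of $(v_3,v_2,v_1)$ if $O=-$. Let $G$ be the piecewise linear distribution function through the points $(-1,0)$, $(0,\beta)$, $(v_i,p_i)$ and $(v_3+1,1)$, where
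$$(p_1,p_2,p_3)=\begin{cases}(\tau,\,1,\,1)&\text{if }O=+,\\(\tau-\beta,\,\tau-\beta,\,\tau)&\text{if }O=-.\end{cases}$$
For each $j$ modulo 3, there are six equally likely cases:

| $(F_j,F_{j+1})$ | $(v_1,v_2)$ | $(v_2,v_3)$ | $(v_1,v_3)$ | $(v_3,v_1)$ | $(v_3,v_2)$ | $(v_2,v_1)$ |
|---|---|---|---|---|---|---|
| $O$ | $+$ | $+$ | $-$ | $+$ | $-$ | $-$ |
| $(G(F_j)-\tau)/\beta$ | $0$ | $1$ | $-1$ | $1$ | $0$ | $-1$ |
| $(G(F_{j+1})-\tau)/\beta$ | $1$ | $1$ | $0$ | $0$ | $-1$ | $-1$ |

The pair is increasing in the first three columns and decreasing in the last three. Let $\bar G_j=\mathbb E[G\mid F_j,F_{j+1}]$, which is again a continuous distribution function. The table gives
$$\mathbb E|\bar G_j(F_j)-\tau|=\frac\beta6\big(\|\mu_{23}-\mu_{13}\|_1+\|\mu_{13}-\mu_{12}\|_1\big)\le\frac\beta J,\qquad \mathbb E|\bar G_j(F_{j+1})-\tau|=\frac{2\beta}3. \tag{13}$$

**The bands.** Let $X$ be uniform on $[0,1]$, and attach an independent copy of this construction to each of $M$ equal cells. Define $C_j(x)=[0,F_j]$, using the copy in the cell of $x$. Let $P^\ast$ have conditional law $G$ in each cell, and let $P_j$ have conditional law $\bar G_j$. Under all these laws, the lower endpoint has zero gap.

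Choose $J$ with $2\beta/J\le\varepsilon$. By (13) and the law of large numbers, with probability tending to one as $M\to\infty$, the cell draws satisfy
$$\mathrm{ACG}^c(C_j)\le\varepsilon,\qquad\mathrm{ACG}^c(C_{j+1})\ge\beta/2=\alpha/4\qquad\text{under }P_j. \tag{14}$$

**Conclusion.** Draw a sample $\mathcal D$ from $P^\ast$ and rank the three bands by $\Psi$, breaking ties with independent uniform marks. In any strict ranking, $C_{j+1}$ is above $C_j$ for at least one $j$. For some fixed $j$, this event therefore has probability at least $1/3$.

When the sample inputs lie in distinct cells, the triple $(\mathcal D,C_j,C_{j+1})$ has the same law whether $\mathcal D$ comes from $P^\ast$ or from $P_j$. This holds because $\bar G_j$ is the conditional mean of $G$ given the two bands. The cells are distinct except with probability at most $n^2/M$.

For large $M$, the probability that (14) holds and that $\Psi$ prefers $C_{j+1}$ on a sample from $P_j$ is thus at least $1/4$. Hence some realization of the cell draws satisfies (14) and has selection probability at least $1/4$. For this realization, take $P=P_j$, $C=C_j$ and $C'=C_{j+1}$. ∎
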